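# An elementary proof of consistent lag selection in non-linear additive autoregressive models

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Huang and Yang that additive spline fitting with the Bayes information criterion identifies the significant lags of a time series. The setting is theirs: a fixed number of candidate variables, an additive regression function, a stationary process with algebraic strong mixing and more than two moments, a design density that is bounded away from 0 and ∞ on a compact rectangle, and a squared approximation error of at most the order of the variance. As in their proof, significance refers to that rectangle and the error variance on it is positive. The number of quasi-uniform knots may be of order $n^\gamma$ for any $0<\gamma<1$, with a mixing rate that depends on $\gamma$. The only probabilistic results that we quote are the classical covariance inequalities for strong mixing and the ergodic theorem. The argument also permits slower mixing than the original theorem does.

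*Keywords*: Bayes information criterion; Covariance inequality; Lag selection; Products of projections; Splines; Strong mixing

## 1. Introduction

An autoregressive model cannot be fitted until its lags have been chosen. When the autoregression function is additive, each component can be approximated by a spline (Stone, 1985), and sets of lags can then be compared by least squares and the Bayes information criterion (BIC) of Schwarz (1978). Huang and Yang (2004) showed that this rule is consistent. Their theorem asks only for algebraic α-mixing and a moment of order above 2. The errors need not be martingale differences, and the number of knots may grow like any power $n^\gamma$, $0<\gamma<1$.

Their proof rests on two lemmas that are quoted from Huang (1998) and from the technical report Huang (2002), which we have not seen. One says that the ratio of the empirical to the theoretical norm tends to 1 uniformly over the additive spline space. The other gives rates of convergence for the spline estimator in every candidate model, correct or not. The criteria are then compared through projections on several spaces, with two separate cases of underfitting.

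Related results use stronger assumptions or heavier tools. Xue and Yang (2006) proved consistency of a BIC for additive coefficient models under geometric mixing. Wang and Yang (2007) studied additive spline fits through a Bernstein inequality, again under geometric mixing. Lian (2011) allowed very many candidate variables, for independent observations with sub-Gaussian errors. Mendes (2026) treated nested parametric classes with martingale difference errors, using exponential moments and bracketing entropy. For comparing the two norms, the usual second-moment argument requires $\gamma<\frac12$ even for independent data (Newey, 1997). Chen and Christensen (2015) went beyond that range for β-mixing data with a matrix exponential inequality. None of these results contains the theorem of Huang and Yang.

In this paper we prove the whole theorem without using either of the two quoted lemmas. We need no exponential inequality, coupling, entropy bound or stability theorem for $B$-splines, and no rate of convergence for any estimator. There are three steps.

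(i) One variance bound controls both the errors and the action of the Gram matrix on a fixed spline.

(ii) The sample is cut into a fixed number of blocks. For each block we project on the directions in which its Gram matrix is small. The product of these projections is small, and this bounds the empirical norm from below. No upper bound is needed.

(iii) Every fitted model is compared with one non-random spline. The resulting inequality excludes both overfitting and underfitting.

Several ideas are borrowed. The random signs in step (i) are a device that Rio (2017), chapter 1, used for density estimation under strong mixing. That lower bounds on Gram matrices are cheaper than two-sided bounds was stressed by Koltchinskii and Mendelson (2015) and Oliveira (2016). Multiplying operators that are built from separate batches of data is the idea of the 'golfing scheme' of Gross (2011), and mean-square contraction by random projections underlies Strohmer and Vershynin (2009). Step (iii) is a standard least squares expansion; Lian (2011) used a similar one. Our contribution is step (ii) for α-mixing data, which we have not seen elsewhere, and the short proof that it makes possible.

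Sections 2–4 describe the model, the estimator and the selection rule. Section 5 states the assumptions and the theorem. Appendix A contains the complete proof.

## 2. The model

Let $(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, where $X_t=(X_{t1},\ldots,X_{td})$, $d$ is fixed and $Y_t$ is real. The co-ordinates of $X_t$ may be lags of $Y_t$ or exogenous variables. With $\mu(x)=E(Y_t\mid X_t=x)$,
$$Y_t=\mu(X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0 .$$

As in section 5 of Huang and Yang (2004), only observations with $X_t$ in a fixed compact rectangle $\mathbb C$ enter the fit. After rescaling, $\mathbb C=[0,1]^d$. To avoid writing indicators, *we replace $Y_t$ by $Y_t\,I(X_t\in\mathbb C)$ and set every function of $x$ equal to 0 outside $\mathbb C$*. This does not increase the mixing coefficients. We take $\sigma_0^2=E(\varepsilon_0^2)$ to be positive.

A square integrable additive function on $\mathbb C$ can be written as $f(x)=f_0+\sum_{i=1}^d f_i(x_i)$, with $f_0$ constant and $\int_0^1f_i=0$. The terms are orthogonal for Lebesgue measure, so
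$$\int_{\mathbb C}f^2=f_0^2+\sum_{i=1}^d\int_0^1f_i^2 . \tag{1}$$
In particular, the components $f_i$ are unique up to null sets. We assume that $\mu$ is such a function, with components $\mu_i$.

## 3. Additive spline estimation

Let $\mathbb G_i$ be the space of splines on $[0,1]$ with fixed degree $q_i\geqslant0$ and $J_i$ non-random interior knots. The knots partition $[0,1]$ into $J_i+1$ intervals, on each of which a member of $\mathbb G_i$ is a polynomial of degree at most $q_i$. The ratio of the longest to the shortest of these intervals is assumed to be bounded.

We write $a\lesssim b$ if $a\leqslant Cb$ for a constant $C$ that depends neither on $n$ nor on the functions being quantified over, and $a\asymp b$ if also $b\lesssim a$. We assume that $J_i\asymp J_n=n^\gamma$ for some $0<\gamma<1$. Every knot interval then has length of order $1/J_n$.

For $s\subset\{1,\ldots,d\}$, let $\mathbb G_s$ consist of the functions $g_0+\sum_{i\in s}g_i(x_i)$ with $g_0$ constant and $g_i\in\mathbb G_i$. Its dimension is $N_s=1+\sum_{i\in s}(q_i+J_i)$. For the full model we write $\mathbb G$ and $N$, so that $N\asymp J_n$. Put
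$$\langle f,g\rangle=E\{f(X_0)\,g(X_0)\},\qquad \langle f,g\rangle_n=\frac1n\sum_{t=1}^nf(X_t)\,g(X_t),$$
and let $\|\cdot\|$ and $\|\cdot\|_n$ be the corresponding norms. In the empirical inner product, $Y$ and $\varepsilon$ stand for the sequences $Y_t$ and $\varepsilon_t$. The spline estimate $\hat\mu_s$ is any minimizer of $\|Y-g\|_n^2$ over $g\in\mathbb G_s$, and the minimum is denoted by $\mathrm{MSE}_s$.

## 4. Selection of significant variables

*Definition 1.* The set of significant variables is $s_0=\{i:\int_0^1\mu_i^2>0\}$. A set $s$ overfits if it strictly contains $s_0$, and it underfits if it omits an element of $s_0$.

By equation (1), $s_0$ is the smallest set $s$ such that $\mu$ is, almost everywhere on $\mathbb C$, an additive function of $x_i$, $i\in s$. The selected set $\hat s$ is any minimizer of
$$\mathrm{BIC}_s=\log(\mathrm{MSE}_s)+\frac{N_s}{n}\log(n).$$

We have made explicit two conventions that are implicit in Huang and Yang (2004). First, significance is judged on $\mathbb C$. Their lemma 5 uses this, since its norm ignores the complement of $\mathbb C$. The convention is unavoidable: by theorem 1 below, the rule discards a variable that matters only outside $\mathbb C$. Second, $\sigma_0^2>0$. Their proof divides by $\sigma_0^2$, and for noiseless data several models can have $\mathrm{BIC}_s=-\infty$.

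## 5. Consistency of the variable selection rule

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $\{(X_t,Y_t):t\leqslant0\}$ and $B$ determined by $\{(X_t,Y_t):t\geqslant k\}$. Let $\rho_{s_0}=\inf_{g\in\mathbb G_{s_0}}\|g-\mu\|_\infty$. The assumptions of Huang and Yang (2004) are the following.

(a) For some $\nu>2$, $E(|Y_0|^\nu\mid X_0=x)$ is bounded on $\mathbb C$.

(b) $\alpha(k)=O(k^{-(5/2)\gamma/(1-\gamma)})$ and $\alpha(k)=O(k^{-2\nu/(\nu-2)})$.

(c) On $\mathbb C$, $X_0$ has a density that lies between two positive constants.

(d) $\rho_{s_0}^2=O(J_n/n)$, and hence $\rho_{s_0}\to0$.

We use assumptions (a) and (b) only through the following condition.

(e) For some $0<\theta<1$ with $\gamma(1+\theta)<1$,
$$E(|Y_0|^{2/(1-\theta)})<\infty\qquad\text{and}\qquad\sum_{k\geqslant1}\alpha(k)^\theta<\infty .$$

**Lemma 1.** Assumptions (a) and (b) imply condition (e).

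**Theorem 1.** In the setting of Sections 2–4, let conditions (a)–(d) hold or, more generally, conditions (c)–(e). Then $P(\hat s=s_0)\to1$ as $n\to\infty$.

Under conditions (a)–(d) this is theorem 1 of Huang and Yang (2004). Condition (e) holds as soon as $E(|Y_0|^\nu)<\infty$ for some $\nu>2$ and $\alpha(k)=O(k^{-b})$ with
$$b>\max\Big(\frac{\gamma}{1-\gamma},\ \frac{\nu}{\nu-2}\Big),$$
as is seen by taking $\theta$ slightly above $1/b$. Thus the factors $5/2$ and 2 in assumption (b) can be replaced by any numbers above 1. The proof also applies unchanged if $\log(n)$ in the penalty is replaced by any $\lambda_n\to\infty$ with $\lambda_nJ_n/n\to0$.

## Appendix A: Proofs

For a random variable $U$, write $|U|_r=E(|U|^r)^{1/r}$. We quote two classical facts.

The first is a pair of covariance inequalities, due to Ibragimov and Davydov; see Hall and Heyde (1980), theorem A.5 and corollary A.2. Let $U$ be determined by the process up to time $t$, and $V$ by the process from time $t+k$ onwards. Then
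$$|\mathrm{cov}(U,V)|\leqslant4\,\alpha(k)\qquad\text{if }|U|\leqslant1\text{ and }|V|\leqslant1, \tag{2}$$
$$|\mathrm{cov}(U,V)|\leqslant8\,\alpha(k)^{1-2/r}\,|U|_r\,|V|_r\qquad\text{if }r>2\text{ and }|U|_r,|V|_r<\infty. \tag{3}$$

The second is the ergodic theorem: for a stationary strongly mixing sequence, the sample mean of an integrable function of $(X_t,Y_t)$ converges almost surely to its expectation.

### A.1. Proof of lemma 1

Take $\theta=\min\{1-2/\nu,\ (1-\gamma)/(2\gamma)\}$. Then $\gamma(1+\theta)\leqslant(1+\gamma)/2<1$. Also $2/(1-\theta)\leqslant\nu$, so assumption (a) gives the moment condition. By assumption (b), $\alpha(k)^\theta$ is $O(k^{-2})$ if the first term attains the minimum and $O(k^{-5/4})$ if the second does. ∎

From now on we assume conditions (c)–(e) and put $r=2/(1-\theta)$, so that $1-2/r=\theta$.

### A.2. A variance bound

**Lemma 2.** For each $n$ there are finitely many functions $b_j$, with $\sup_x\sum_j|b_j(x)|\lesssim1$, such that every $g\in\mathbb G$ has an expansion
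$$g=\sum_jc_jb_j,\qquad\sum_jc_j^2\lesssim J_n\|g\|^2 .$$
In particular, $\|g\|_\infty^2\lesssim J_n\|g\|^2$.

*Proof.* Let $p_0,p_1,\ldots$ be the orthonormal polynomials for Lebesgue measure on $[0,1]$. For each co-ordinate $i$, each of its knot intervals $\Delta$, with left end point $a$ and length $|\Delta|$, and each $0\leqslant k\leqslant q_i$, take the function
$$p_k\{(x_i-a)/|\Delta|\}\ I(x_i\in\Delta).$$
These are the $b_j$; they need not belong to $\mathbb G$. They are uniformly bounded, and at most $\sum_i(q_i+1)$ of them are non-zero at any point.

Decompose $g$ as in Section 2, and expand the piecewise polynomials $g_0+g_1,g_2,\ldots,g_d$ in the $b_j$ of their own co-ordinates. Let $\Delta_j$ be the interval of $b_j$. Orthogonality, equation (1) and assumption (c) give
$$\sum_j|\Delta_j|\,c_j^2=\int_{\mathbb C}g^2\lesssim\|g\|^2 .$$
Since $|\Delta_j|\asymp1/J_n$, the bound on the coefficients follows. Finally, $|g|\leqslant\max_j|c_j|\sum_j|b_j|$. ∎

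**Lemma 3.** Let $Z_t=z(X_t,Y_t)$ with $|Z_0|_r<\infty$, let $B$ be a set of $l$ consecutive integers and put
$$L(h)=\frac1l\sum_{t\in B}\big[Z_t\,h(X_t)-E\{Z_t\,h(X_t)\}\big].$$
Then, uniformly in $z$ and $B$,
$$E\Big\{\sup_{h\in\mathbb G,\ \|h\|\leqslant1}L(h)^2\Big\}\lesssim\frac{J_n}{l}\,|Z_0|_r^2 .$$

*Proof.* For any bounded non-random function $h$, inequality (3) gives
$$E\{L(h)^2\}\leqslant\frac1l\Big\{1+16\sum_{k\geqslant1}\alpha(k)^\theta\Big\}|Z_0|_r^2\,\|h\|_\infty^2 . \tag{4}$$
By lemma 2 and the Cauchy–Schwarz inequality, the supremum is at most a constant times $J_n\sum_jL(b_j)^2$. Let $E_\omega$ denote the average over all choices of signs $\omega_j=\pm1$. As $L$ is linear,
$$\sum_jL(b_j)^2=E_\omega\Big\{L\Big(\sum_j\omega_jb_j\Big)^2\Big\}.$$
For every choice of signs, $\|\sum_j\omega_jb_j\|_\infty\lesssim1$. Take expectations and apply inequality (4) to each of these functions. ∎

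### A.3. A lower bound for the empirical norm

**Lemma 4.** There is a constant $K$ such that the event
$$\Omega_n=\{\|g\|\leqslant K\|g\|_n\text{ for all }g\in\mathbb G\}$$
has probability tending to 1.

*Proof.* Fix an integer $m$ with $m\{1-\gamma(1+\theta)\}>\gamma$. For $n\geqslant2m$ let $l$ be the integer part of $n/(2m)$, so that $n/l\leqslant4m$. Consider the blocks
$$B_k=\{t:(2k-2)l<t\leqslant(2k-1)l\},\qquad k=1,\ldots,m .$$
Give $\mathbb G$ the inner product $\langle\cdot,\cdot\rangle$, and identify operators on $\mathbb G$ with their matrices in a non-random orthonormal basis. The Gram matrix $A_k$ of block $k$ is defined by
$$\langle A_kg,h\rangle=\frac1l\sum_{t\in B_k}g(X_t)\,h(X_t).$$
It is symmetric and non-negative definite. Let $\Pi_k$ be the orthogonal projection on the span of its eigenvectors with eigenvalues below $\frac12$. Expanding $g\in\mathbb G$ in eigenvectors of $A_k$ shows that
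$$\|\Pi_kg\|^2\leqslant4\|A_kg-g\|^2, \tag{5}$$
$$\|g-\Pi_kg\|^2\leqslant2\langle A_kg,g\rangle\leqslant8m\|g\|_n^2 . \tag{6}$$

*Each projection is small on average.* Fix $g\in\mathbb G$ and apply lemma 3 with $Z_t=g(X_t)$ and $B=B_k$. Then $L(h)=\langle A_kg-g,h\rangle$ for $h\in\mathbb G$, so the supremum in that lemma equals $\|A_kg-g\|^2$. By lemma 2,
$$|g(X_0)|_r^2\leqslant\|g\|_\infty^{2\theta}\,\|g\|^{2(1-\theta)}\lesssim J_n^\theta\|g\|^2 .$$
Inequality (5) now yields
$$\langle E(\Pi_k)g,g\rangle=E(\|\Pi_kg\|^2)\leqslant\eta\|g\|^2,\qquad\eta=Cn^{\gamma(1+\theta)-1}, \tag{7}$$
for a constant $C$. Note that $\eta\to0$.

*Their product is small.* Let $T_0$ be the identity, and put $T_k=\Pi_kT_{k-1}$, $W_k=T_kT_k^{\mathrm T}$ and $u_k=E\{\mathrm{tr}(W_k)\}$. Then $u_0=N$ and $\mathrm{tr}(W_k)=\mathrm{tr}(\Pi_kW_{k-1})$.

The last trace is a sum of $N^2$ products of an entry of $\Pi_k$ and an entry of $W_{k-1}$. Both matrices have operator norm at most 1, so their entries lie in $[-1,1]$. Moreover $\Pi_k$ depends only on block $k$, whereas $W_{k-1}$ depends only on the earlier blocks, which end more than $l$ time steps before block $k$ starts. Since $E(W_{k-1})$ is non-negative definite, inequalities (2) and (7) give
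$$u_k\leqslant\mathrm{tr}\{E(\Pi_k)\,E(W_{k-1})\}+4N^2\alpha(l)\leqslant\eta\,u_{k-1}+4N^2\alpha(l).$$
Hence, once $\eta\leqslant1$,
$$u_m\leqslant N\eta^m+4mN^2\alpha(l).$$

The first term tends to 0 by the choice of $m$. As $\alpha$ is non-increasing, $l\,\alpha(l)^\theta\leqslant\sum_{k\geqslant1}\alpha(k)^\theta<\infty$. The second term is therefore $O(n^{2\gamma-1/\theta})$, which tends to 0 because $2\gamma\theta<\gamma(1+\theta)<1$. The squared operator norm of $T_m$ is at most $\mathrm{tr}(W_m)$. By Markov's inequality, with probability tending to 1,
$$\|T_mg\|\leqslant\tfrac12\|g\|\qquad\text{for all }g\in\mathbb G. \tag{8}$$

*Conclusion.* The identity $g-T_kg=(g-\Pi_kg)+\Pi_k(g-T_{k-1}g)$ gives
$$\|g-T_kg\|\leqslant\|g-\Pi_kg\|+\|g-T_{k-1}g\|.$$
On the event (8), inequality (6) therefore shows that, for all $g\in\mathbb G$,
$$\tfrac12\|g\|\leqslant\|g-T_mg\|\leqslant\sum_{k=1}^m\|g-\Pi_kg\|\leqslant m(8m)^{1/2}\|g\|_n .$$
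Take $K=2m(8m)^{1/2}$. ∎

### A.4. Proof of theorem 1

There are finitely many sets $s$, so it is enough to show that $P(\mathrm{BIC}_s>\mathrm{BIC}_{s_0})\to1$ for each $s\neq s_0$.

By assumption (d), choose a non-random $g^*\in\mathbb G_{s_0}$ with $\|\mu-g^*\|_\infty^2=O(J_n/n)$. Put
$$V_n=\|Y-g^*\|_n^2,\qquad D_n=\|\mu-g^*\|_\infty+K\sup_{h\in\mathbb G,\ \|h\|\leqslant1}|\langle\varepsilon,h\rangle_n| .$$
The ergodic theorem gives $\|\varepsilon\|_n^2\to\sigma_0^2$, and hence $V_n\to\sigma_0^2$, almost surely. We have $E\{\varepsilon_t\,h(X_t)\}=0$ and $|\varepsilon_0|_r\leqslant2|Y_0|_r<\infty$, so lemma 3 with $Z_t=\varepsilon_t$ and $l=n$ gives
$$D_n^2=O_P(J_n/n).$$

Since $Y-g^*=\varepsilon+(\mu-g^*)$, on $\Omega_n$ we have $|\langle Y-g^*,h\rangle_n|\leqslant D_n\|h\|_n$ for all $h\in\mathbb G$. Taking $h=\hat\mu_s-g^*$, we find that on $\Omega_n$, for every $s$,
$$\begin{aligned}
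\mathrm{MSE}_s=\|Y-g^*-h\|_n^2&\geqslant V_n-2D_n\|h\|_n+\|h\|_n^2\\
&\geqslant V_n-2D_n^2+\tfrac12\|h\|_n^2\\
&\geqslant V_n-2D_n^2+\|h\|^2/(2K^2).
\end{aligned}$$
In particular, every $\mathrm{MSE}_s$ is positive with probability tending to 1. Also $\mathrm{MSE}_{s_0}\leqslant V_n$, because $g^*\in\mathbb G_{s_0}$. Thus, with probability tending to 1,
$$\mathrm{BIC}_s-\mathrm{BIC}_{s_0}\geqslant\log\Big(1-\frac{2D_n^2}{V_n}+\frac{\|\hat\mu_s-g^*\|^2}{2K^2V_n}\Big)+\frac{N_s-N_{s_0}}{n}\log(n). \tag{9}$$

#### A.4.1. Overfitting

If $s$ overfits, then $N_s-N_{s_0}\geqslant cJ_n$ for some $c>0$. The first term on the right-hand side of inequality (9) is at least $\log(1-2D_n^2/V_n)$, which is $O_P(J_n/n)$. The right-hand side is therefore at least
$$\frac{J_n}{n}\{c\log(n)-O_P(1)\},$$
and this is positive with probability tending to 1.

#### A.4.2. Underfitting

If $s$ underfits, take $i\in s_0\setminus s$. For every $g\in\mathbb G_s$, the $i$th component of $\mu-g$ is $\mu_i$. By equation (1), $\int_{\mathbb C}(\mu-g)^2\geqslant\int_0^1\mu_i^2>0$. By assumption (c), there is then a $\delta>0$, depending on neither $g$ nor $n$, such that $\|\mu-g\|\geqslant2\delta$.

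Since $\|\mu-g^*\|\to0$, it follows that $\|\hat\mu_s-g^*\|\geqslant\delta$ for all large $n$. The penalty term in inequality (9) is $O\{J_n\log(n)/n\}=o(1)$. The right-hand side of inequality (9) is therefore at least
$$\log\Big(1+\frac{\delta^2}{2K^2\sigma_0^2}\Big)+o_P(1),$$
which again is positive with probability tending to 1. This proves theorem 1. ∎
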